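# The Optimal Trade-off between Queries and Steepness for General Convex Surrogate Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

A general convex surrogate operator takes a loss on $p$ binary predictions and returns a convex upper bound that agrees with the loss on the vertices of the unit cube. Slack rescaling does this for every increasing loss but is intractable, while the Lovász hinge is tractable but requires submodularity. This paper determines the cost of having both generality and tractability. For losses bounded by one, call the value of the surrogate on the all-wrong prediction its height. We prove that the smallest height attainable with $q$ loss evaluations per surrogate evaluation is $\exp(\Theta(\sqrt{p/\log q}))$, for $q$ ranging from polynomial to nearly exponential. The upper bound comes from a new operator, which smooths the Lovász extension in logarithmic coordinates and attains height $\exp(O(\sqrt p))$ in randomized polynomial time. The lower bound applies to every operator, and the large height already occurs on the Hamming and Sørensen-Dice losses. Finally, assuming indistinguishability obfuscation and one-way permutations, we construct a single polynomial-time loss for which every tractable monotone tight surrogate has height $\exp(p^{\Omega(1)})$.

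## 1 Introduction

When several labels are predicted together, the cost of a prediction is often a non-additive function of the set of errors. Training with such a loss usually goes through a convex surrogate. Slack rescaling [17] gives a tight surrogate for every increasing loss, but evaluating it is NP-hard in general [19]. The Lovász hinge [19] needs only one sort, but it is convex only for submodular losses.

Yu and Blaschko [20] asked when a loss has a surrogate that is both tight and tractable, and proposed an operator for general losses. It splits the loss into a submodular and a supermodular part. It is an extension when the first part is non-negative, and its running time guarantee presupposes oracles for the two parts, which are defined by a linear program of exponential size. Blaschko [3] later compared several extensions of supermodular functions and suggested a trade-off between tightness and tractability. Existing negative results do not settle what a general operator can achieve. Hardness of set function minimization [9] does not apply, since increasing losses are trivial to minimize. Other results concern statistical calibration, through inconsistency [6], calibration functions [12] or the dimension of the surrogate [14, 21].

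In this paper we determine the optimal trade-off. Let $H^*(p,q,\epsilon)$ be the smallest worst-case height of an operator that can be evaluated to accuracy $\epsilon$ with $q$ queries to the loss. For $\epsilon\le p^{-1/2}$ and $(p/\epsilon)^C\le q\le \exp(p/\log^2p)$, we show that

$$\log H^*(p,q,\epsilon)=\Theta\Big(\sqrt{p/\log q}\Big).\tag{1}$$

For comparison, the Lovász hinge has height at most $2$ and slack rescaling at most $2p+1$.

Section 2 sets up the problem. Section 3 introduces a smoothed Lovász extension (Section 3.1), defines the new operator (Section 3.2), and proves its properties (Section 3.3). Section 4 proves the matching lower bound and shows that neither rescaling nor approximate tightness avoids it. Section 5 removes the oracle from the lower bound.

Several ingredients have precedents. The construction combines randomized smoothing [5] with the convexification of monotone functions by a change of variables [16]. One step of the lower bound is a symmetry argument in the style of Vondrák [18]. The new point is to repeat such a step about $\sqrt{p/\log q}$ times on the same labels. Section 5 uses list decoding as Dobzinski and Vondrák do [4], and the majority construction of verifiable obfuscation [1].

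## 2 Non-modular losses and their surrogates

Let $V=\{1,\dots,p\}$. For a ground truth $y\in\{-1,+1\}^p$ and scores $h\in\mathbb R^p$, the margins are $t_i=y_ih_i$. A loss is a function $l:\mathcal P(V)\to[0,1]$ of the set of errors, with $l(\emptyset)=0$. It is *binary* if its values lie in $\{0,1\}$. We denote by $\mathcal I$ the set of increasing losses.

We abbreviate $\{i:t_i\le s\}$ to $\{t\le s\}$. The positive and negative parts of $t$ are $t_+,t_-\ge0$, and $a(A)=\sum_{i\in A}a_i$. Scalar functions act on vectors coordinatewise, and logarithms are natural.

### 2.1 Mathematical preliminaries

**Definition 1 (Tight surrogate).** A convex function $F:\mathbb R^p\to\mathbb R$ is a *tight surrogate* of $l$ if

$$F(\mathbf 1_{V\setminus A})=l(A)\quad\text{for all }A\subseteq V,\qquad F(t)\ge l(\{t\le0\})\quad\text{for all }t\in\mathbb R^p.$$

It is *monotone* if it is non-increasing in each margin. Its *height* is $H(F)=F(-\mathbf 1)$.

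The first condition is the extension property of [19, 20], and the second says that $F$ bounds the loss. For monotone $F$, the height is the maximum over scores in $[-1,1]^p$. The Lipschitz constant of $F$ in the supremum norm is at least $H(F)-1$.

**Proposition 1.** *Let $F$ be a tight surrogate of $l$. Then $l$ is increasing, and for all $t\ge0$ and $s\ge0$,*

$$l(\{t\le s\})\le F(t)+sH(F).\tag{2}$$

*If $F$ is monotone, then for all $t\ge0$,*

$$0\le F(t)\le l(\{t<1\}).\tag{3}$$

*Proof.* For $A\subseteq B$ and $\eta>0$ we have $F(\mathbf 1_{V\setminus B}+\eta\mathbf 1_{B\setminus A})\ge l(A)$. Letting $\eta\to0$ gives $l(B)\ge l(A)$. The point $(t-s\mathbf 1)/(1+s)$ is a convex combination of $t$ and $-\mathbf 1$ with error set $\{t\le s\}$. Together with $F\ge0$, this gives (2). Finally, $t\ge\mathbf 1_{\{t\ge1\}}$ gives (3). ∎

Thus $\mathcal I$ is the largest class on which a tight operator can be defined.

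**Definition 2 ($(q,\epsilon)$-operator).** A map $l\mapsto F_l$ on $\mathcal I$ is a *$(q,\epsilon)$-operator* if there is a randomized algorithm that, given $t\ge0$ and at most $q$ adaptive queries to $l$, returns $F_l(t)$ to within $\epsilon$ with probability at least $2/3$. We let $H^*(p,q,\epsilon)$ be the infimum of $\sup_{l}H(F_l)$ over all such operators for which every $F_l$ is a monotone tight surrogate of $l$.

Throughout, $q\ge1$ and $0<\epsilon\le1$.

## 3 A convex surrogate of optimal height

In this section $p\ge8$, and $\sigma$ is a parameter with $\log p\le\sigma\le3\sqrt p$. In particular, $\sigma\ge2$. We first treat a binary $l\in\mathcal I$ with $l(V)=1$, and then integrate over level sets.

### 3.1 A smoothed Lovász extension

**Definition 3 (Critical margin).** For $u\in\mathbb R^p$, let

$$\beta(u)=\min_{A:\,l(A)=1}\ \max_{i\in A}u_i .$$

Up to signs, this is the Lovász extension of $l$. We have $\beta(u)\le s$ if and only if $l(\{u\le s\})=1$, so one sort and at most $p$ queries compute $\beta$. The function $\beta$ is non-decreasing and commutes with every non-decreasing scalar function. In particular $\beta(u+s\mathbf 1)=\beta(u)+s$, so $\beta$ is $1$-Lipschitz in the supremum norm. If $u$ has distinct coordinates, then $\nabla\beta(u)$ is the unit vector at the index $I$ with $u_I=\beta(u)$.

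Let $Z_1,\dots,Z_p$ be independent with density $\rho(z)=\cos^2(\pi z/2)$ on $[-1,1]$. Writing $\bar u$ for the mean of the coordinates of $u$, set

$$b(u)=\mathbb E\,\beta(u+\sigma Z),\qquad g(u)=\tfrac34b(u)+\tfrac14\bar u .$$

The gradient of $g$ is a probability vector with entries at least $1/(4p)$. The next lemma explains the scale $\sqrt p$: with this much noise, the curvature of the logarithm dominates that of $g$, whatever the loss.

**Lemma 1.** *If $\sigma=3\sqrt p$, then $x\mapsto g(u-\log x)$ is convex on $(0,\infty)^p$ for every $u$.*

*Proof.* The Hessian is $\operatorname{diag}(1/x)\,(\nabla^2g+\operatorname{diag}\nabla g)\operatorname{diag}(1/x)$. We show that the middle factor is positive semidefinite at every point $a$.

Let $I$ be the critical index of $a+\sigma Z$. Its law is $\mu=\nabla b(a)$. Put $\zeta_i=-\rho'(Z_i)/\rho(Z_i)=\pi\tan(\pi Z_i/2)$. These variables are independent, with mean $0$ and variance $\pi^2$. Since $\rho$ is $C^1$ on $\mathbb R$, differentiating the density in $\nabla b(a)=\mathbb E\nabla\beta(a+\sigma Z)$ gives

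$$v^\top\nabla^2b(a)\,v=\sigma^{-1}\,\mathbb E\big[v_I\langle v,\zeta\rangle\big].$$

By the Cauchy-Schwarz inequality,

$$|v^\top\nabla^2b(a)\,v|\le\frac{\pi\|v\|_2}{\sigma}\Big(\sum_i\mu_iv_i^2\Big)^{1/2}\le\sum_i\mu_iv_i^2+\frac{\pi^2\|v\|_2^2}{36p}.$$

Three quarters of the right side is at most $\sum_i(\frac34\mu_i+\frac1{4p})v_i^2=v^\top(\operatorname{diag}\nabla g)v$. ∎

For smaller $\sigma$ we obtain convexity through a minimization, which only involves points near $u$. Let

$$X=\Big\{x\in\mathbb R^p:x_i\ge\tfrac14,\ \sum_ix_i=p\Big\},\qquad\Gamma(u)=\min_{x\in X}g(u-\log x).$$

Note that $\|\log x\|_\infty\le\sigma$ on $X$.

**Lemma 2.** *For all $u$ we have $|\Gamma(u)-\frac34\beta(u)-\frac14\bar u|\le2\sigma$, and*

$$e^{\Gamma(u)}=\min_{a\in\mathbb R^p}\ \frac{e^{g(a)}}p\sum_ie^{u_i-a_i}.\tag{4}$$

*Proof.* The first claim follows from $|b-\beta|\le\sigma$ and the Lipschitz property of $g$.

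The expression in (4) is invariant under $a\mapsto a+s\mathbf 1$. We may therefore require that $x=e^{u-a}$ has sum $p$, and the expression becomes $e^{g(u-\log x)}$. Now

$$g(u-\log x)\ge\tfrac34\big(b(u)-\log p\big)+\tfrac14\big(\bar u-\overline{\log x}\big),$$

which tends to infinity as any $x_i\to0$. So a minimizer exists. At a minimizer, the Lagrange condition says that $\partial_ig/x_i$ does not depend on $i$. Hence $x_i=p\,\partial_ig\ge1/4$, and $x\in X$. ∎

### 3.2 Definition of the convex surrogate

Put $U=27\sigma$, $\Lambda=e^U-1$ and $L=4\Lambda$. For $t\ge0$, define

$$u(t)=\log\big(1+\Lambda\min(t,1)\big)\in[0,U]^p,\qquad G(t)=\Gamma(u(t))-U/2 .$$

By (4), $e^G$ is concave. We consider the convex set on which $G\ge0$, together with its valid inequalities:

$$K=\{t\ge0:G(t)\ge0\},\qquad W=\{w\in[0,L]^p:\langle w,t\rangle\ge1\text{ for all }t\in K\}.$$

For $t\in\mathbb R^p$, let $\varphi(t)=\min_{w\in W}\langle w,t\rangle$. The proof of Theorem 1 shows that $W$ is non-empty.

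**Definition 4 (The operator $\mathbf B_\sigma$).** For a non-zero binary $l\in\mathcal I$, let

$$\mathbf B_\sigma l(t)=\big(1-\varphi(t_+)\big)_++L\|t_-\|_1 .$$

For the zero loss, keep only the second term. For general $l\in\mathcal I$, let $l_\tau$ be the indicator of $l>\tau$, and set $\mathbf B_\sigma l=\int_0^1\mathbf B_\sigma l_\tau\,d\tau$.

As $\tau$ increases, $\beta$ and $K$ grow and $W$ shrinks. The integrand is therefore non-increasing in $\tau$.

### 3.3 Properties of $\mathbf B_\sigma$

We show that $\mathbf B_\sigma l$ is a monotone tight surrogate of height $e^{O(\sigma)}$ (Theorem 1), and we bound the cost of a cutting plane (Theorem 2).

**Lemma 3.** *Let $t\ge0$.*

*(a) If $\beta(t)\ge1$, then $G(t)>0$. If $\beta(t)\le1/\Lambda$, then $G(t)<0$.*

*(b) The map $r\mapsto G(e^rt)$ is non-decreasing and $1$-Lipschitz. If $|G(t)|\le1$, then $G(e^rt)\ge G(t)+r/2$ for $r\in[0,1]$.*

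*Proof.* Write $u=u(t)$. In the two cases of (a) we have $\beta(u)=U$ and $\beta(u)\le\log2$, respectively. Both claims follow from Lemma 2 and $0\le\bar u\le U$.

For $r\geq 0$ let $u'=u(e^rt)$. Then $u\le u'\le u+r\mathbf 1$, which gives the first claim of (b).

Now let $|G(t)|\le1$ and $r\le1$. Lemma 2 gives $5\sigma\le\beta(u)\le22\sigma$. Fix $\xi$ with $\|\xi\|_\infty\le2\sigma$, and let $B=\beta(u+\xi)\in[3\sigma,24\sigma]$. Each $A$ with $l(A)=1$ contains an index $i$ with $u_i+\xi_i\ge B$, and then $u_i\ge\sigma\ge2$. If $e^rt_i\ge1$, then $u_i'+\xi_i\ge25\sigma\ge B+1$. Otherwise, with $s=1-e^{-u_i}\ge0.8$,

$$e^{u_i'}=e^{u_i}(1-s+se^r)\ge e^{u_i+sr}.$$

In both cases $u_i'+\xi_i\ge B+0.8r$. Thus $\beta(u'+\xi)\ge\beta(u+\xi)+0.8r$. Taking $\xi=\sigma Z-\log x$ shows that $g(u'-\log x)\ge g(u-\log x)+0.6r$ for every $x\in X$. ∎

**Lemma 4.** *Let $0<\eta\le1/100$. Suppose that $t\ge0$ and $x\in X$ satisfy $G(t)\ge-\eta$ and $g(u(t)-\log x)\le U/2+\eta$. Put $v_i=\Lambda x_ie^{-u_i(t)}/p$ if $t_i<1$, and $v_i=0$ otherwise. Then $w=v/(\langle v,t\rangle-\eta)$ belongs to $W$, and $\langle w,t\rangle\le(1+7\eta)\varphi(t)$.*

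*Proof.* The hypotheses give $|G(t)|\le\eta$. Taking $a=u(t)-\log x$ in (4), we get for all $t'\ge0$

$$e^{G(t')}\le\frac{e^\eta}p\sum_ix_ie^{u_i(t')-u_i(t)}\le e^\eta\big(1+\langle v,t'-t\rangle\big).\tag{5}$$

At $t'=e\,t$ the left side is at least $e^{1/2-\eta}$, by Lemma 3(b). So $\langle v,t\rangle\ge(e^{0.48}-1)/(e-1)>1/3$.

For $t'\in K$, (5) gives $\langle v,t'\rangle\ge\langle v,t\rangle-\eta$. Since $v_i\le\Lambda$ and $\langle v,t\rangle-\eta\ge1/4$, we have $w\in W$ and $\langle w,t\rangle\le1+4\eta$. Lemma 3(b) also gives $e^{2\eta}t\in K$, so $\varphi(t)\ge e^{-2\eta}$. Finally, $(1+4\eta)e^{2\eta}\le1+7\eta$. ∎

**Theorem 1.** *For every $l\in\mathcal I$, $\mathbf B_\sigma l$ is a monotone tight surrogate of height at most $e^{29\sigma}$.*

*Proof.* The claims are clear for the zero loss and are preserved by integration, since $l=\int_0^1l_\tau\,d\tau$. So let $l$ be binary and non-zero.

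By Lemma 3(a), $\Lambda\mathbf 1_A\in W$ whenever $l(A)=1$. Hence $\varphi(t_+)=0$ if $l(\{t\le0\})=1$. If $l(A)=0$, then $\beta(\mathbf 1_{V\setminus A})=1$, so this vertex lies in $K$ and has $\varphi\ge1$. These two facts give both conditions of Definition 1.

Raising a coordinate to $L$ preserves membership in $W$, so $\varphi(t)=\varphi(t_+)-L\|t_-\|_1$. Therefore

$$\mathbf B_\sigma l(t)=\max\big(1-\varphi(t),\ L\|t_-\|_1\big),\tag{6}$$

which is convex and non-increasing. The height is $1+Lp\le4pe^{27\sigma}\le e^{29\sigma}$. ∎

**Theorem 2.** *Given $t\in\mathbb R^p$ and $\epsilon$, one can find, with probability at least $2/3$, an affine minorant of $\mathbf B_\sigma l$ that is within $\epsilon$ of it at $t$. This takes $e^{O(p/\sigma^2)}\operatorname{poly}(p/\epsilon)$ queries. For $\sigma=3\sqrt p$, the total number of arithmetic operations is $\operatorname{poly}(p/\epsilon)$.*

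*Proof.* Let $\eta=\epsilon/100$, and first let $l$ be binary and non-zero.

*Computing $\Gamma$.* Given $u$, we find $x\in X$ with $g(u-\log x)\le\Gamma(u)+\eta/10$, and we estimate $g(u-\log x)$ to within $\eta/10$. Any inverse polynomial failure probability can be prescribed.

If $\sigma=3\sqrt p$, the problem is convex by Lemma 1. The set $X$ has diameter at most $2p$. One sample of $Z$ and one sort give an unbiased gradient estimate of norm at most $4$. Projected stochastic gradient descent [11] therefore finds $x$ in polynomially many steps, and its value is estimated by sampling.

For general $\sigma$, we use a single sample for all of $X$. Let

$$\nu=(1-\sigma^{-2})\rho+\tfrac14\sigma^{-2}\mathbf 1_{[-2,2]},\qquad\rho_s=\rho(\cdot+s)\quad(|s|\le1).$$

Since $\sqrt\rho$ is Lipschitz, $(\rho_s-\rho)^2=O(s^2\rho+s^4)$. On $[-2,2]$ we also have $|\rho-\nu|\le\sigma^{-2}$ and $\nu\ge\max(\rho/2,\sigma^{-2}/4)$. Hence

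$$\int\frac{\rho_s^2}{\nu}=1+\int\frac{(\rho_s-\nu)^2}{\nu}\le1+O(s^2+\sigma^2s^4+\sigma^{-2}).$$

For $s_i=(\log x_i)/\sigma$ this is $1+O(x_i/\sigma^2)$, because $x_i\ge1/4$. Let $Y$ have independent coordinates with density $\nu$. Then

$$\big(\beta(u+\sigma Y)-\beta(u)\big)\prod_i\frac{\rho_{s_i}(Y_i)}{\nu(Y_i)}$$

has mean $b(u-\log x)-\beta(u)$. Since $\sum_ix_i=p$, its second moment is at most $4\sigma^2e^{O(p/\sigma^2)}$. The queries it needs do not depend on $x$.

The function $g(u-\log x)$ is $4$-Lipschitz on $X$ in the supremum norm, so it suffices to estimate it on a net of $e^{O(p\log(p/\eta))}$ points. A median of polynomially many sample means, each of size $O(\sigma^2/\eta^2)e^{O(p/\sigma^2)}$, is accurate on the whole net by a union bound.

*Computing a cutting plane.* If $\beta(t_+)=0$, take $w=\Lambda\mathbf 1_{\{t\le0\}}$. Otherwise, by Lemma 3, $G(e^rt_+)$ vanishes for some $r$ with $1/\Lambda\le e^r\beta(t_+)\le1$. Scan this interval, of length at most $U$, in steps of $\eta/10$. At some grid point the estimate above is within $\eta/2$ of $U/2$, and every such point satisfies the hypotheses of Lemma 4. Since $\varphi$ is homogeneous, in either case we obtain $w\in W$ with $\langle w,t_+\rangle\le(1+7\eta)\varphi(t_+)$.

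Raise $w$ to $L$ on $\{t<0\}$. By (6), both $t'\mapsto1-\langle w,t'\rangle$ and $t'\mapsto-L\,t'(\{t<0\})$ are minorants. If $\varphi(t_+)\le1$, the first is within $7\eta$ at $t$. Otherwise the second is exact, as it also is for the zero loss.

*General losses.* Average these minorants over $\tau=1/n,2/n,\dots,1$, with $n=\lceil2/\epsilon\rceil$. The integrand of Definition 4 is non-increasing in $\tau$ and varies by at most one. Its average on this grid is thus a lower bound on the integral, with error at most $1/n$. ∎

## 4 Hamming and Sørensen-Dice losses

We now show that no operator does better. Fix a non-decreasing $\chi:[0,1]\to[0,1]$ with

$$\chi(0)=0,\qquad\chi(0.502)-\chi(0.498)\ge0.003,$$

and let $l_0(A)=\chi(|A|/p)$. The choice $\chi(s)=s$ gives the Hamming loss. The choice $\chi(s)=s/(2-s)$ gives the Sørensen-Dice loss for an all-positive ground truth. The indicator of $s>1/2$ gives the majority loss. Write

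$$M=\min\Big(\frac1\epsilon,\sqrt{\frac p{\log(2pq)}}\Big).$$

**Theorem 3.** *There is an absolute constant $c>0$ such that every $(q,\epsilon)$-operator returning monotone tight surrogates satisfies $H(F_{l_0})\ge c\,e^{cM}$.*

The idea is as follows. We place a margin vector above the midpoint of two others. We then build a loss that looks like the current loss from the first vector, and like a slightly more lenient loss from the other two. Convexity passes an upper bound from the lenient loss back to the current one. Each of the two new vectors hides how it was obtained, so the step can be repeated with fresh randomness.

### 4.1 A chain of losses

For an integer $N\ge32000$, set

$$\delta=\frac{2\pi}N,\quad\gamma=\frac1{4N},\quad T=4N,\quad R=\frac N{16000},\quad\theta_j=\frac{\min(j,T)}{16N}\le\frac14 .$$

For $a\in[-1,1]^p$ and a scale $\lambda>0$, define a loss and a margin vector by

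$$l_{j,a}(A)=\chi\Big(\frac{|A|}p-\theta_j\Big(\frac{a(A)}p-\frac14\Big)_+\Big),\qquad t_j(a)=\lambda\exp(-jR^2\delta^2-Ra).$$

Then $l_{j,a}\in\mathcal I$ and $l_{0,a}=l_0$. For a vector of angles $\alpha\in\Omega=(\delta\mathbb Z/2\pi\mathbb Z)^p$ and $k\in\{-1,0,1\}$, put

$$a^k=\cos(\alpha+k\delta),\qquad z_k(A)=\frac1p\sum_{i\in A}e^{\mathrm i(\alpha_i+k\delta)}.$$

Thus $\operatorname{Re}z_k(A)=a^k(A)/p$. We join three losses into one by setting $m_{j,\alpha}(A)=\chi(|A|/p-\Psi(A))$, where

$$\Psi=\max_{k\in\{-1,0,1\}}\Big(\theta_{j+|k|}\big(\operatorname{Re}z_k-\tfrac14\big)-\tfrac14\big(|\operatorname{Im}z_k|-\gamma\big)_+\Big)_+ .\tag{7}$$

**Lemma 5.** *We have $m_{j,\alpha}\in\mathcal I$. If $|\operatorname{Im}z_k(A)|\le\gamma$, then $m_{j,\alpha}(A)=l_{j+|k|,a^k}(A)$.*

*Proof.* We have $\Psi\ge0$ and $\Psi(\emptyset)=0$. Adding an element moves each $z_k$ by $1/p$, and so changes $\Psi$ by at most $1/(2p)$. This proves the first claim.

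Let $z_k=r+\mathrm is$ with $|s|\le\gamma$. The $k$-th term of (7) equals $\theta_{j+|k|}(r-\frac14)_+$, and we show that no term $k'\ne k$ exceeds it. We may assume $\operatorname{Re}z_{k'}>1/4$. The point $z_{k'}$ is $z_k$ rotated by $\pm\delta$ or $\pm2\delta$. Hence $r>0.24$ and $\operatorname{Re}z_{k'}\le r+2\gamma\delta$. Since $\gamma\le\delta/20$,

$$|\operatorname{Im}z_{k'}|-\gamma\ge r\sin\delta-2\gamma\ge\delta/10 .$$

Also $\theta_{j+1}-\theta_j\le\delta/100$. Before taking the positive part, the $k'$-th term is therefore at most

$$\theta_{j+|k|}\big(r-\tfrac14\big)+\frac\delta{100}+\frac{\gamma\delta}2-\frac\delta{40}\le\theta_{j+|k|}\big(r-\tfrac14\big).\qquad∎$$

**Lemma 6.** *(a) Coordinatewise, $\frac12\big(t_{j+1}(a^1)+t_{j+1}(a^{-1})\big)\le e^{-R^2\delta^2/4}\,t_j(a^0)$.*

*(b) Let $a=\cos\alpha$ with $\alpha$ uniform on $\Omega$, and let $p$ exceed an absolute constant. With probability at least $1-10^{-4}$,*

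$$l_0\big(\{t_0(a)\le\lambda e^{R/100}\}\big)\ge\chi(0.502),\qquad l_{T,a}\big(\{t_T(a)<\lambda e^{R/50}\}\big)\le\chi(0.498).$$

*Proof.* (a) We have

$$\tfrac12\big(e^{-Ra^1}+e^{-Ra^{-1}}\big)=e^{-R\cos\alpha\cos\delta}\cosh(R\sin\alpha\sin\delta)\le e^{-Ra^0+(R+R^2)\delta^2/2}.$$

The claim follows since $R\ge2$.

(b) The first set is $A_0=\{a\ge-0.01\}$. Since $TR\delta^2<0.01$, the second is contained in $A_1=\{a>-0.03\}$. For angles uniform on the whole circle, the means of $|A_0|/p$, $|A_1|/p$ and $a(A_1)/p$ are

$$\frac{\arccos(-0.01)}\pi>0.503,\qquad\frac{\arccos(-0.03)}\pi<0.510,\qquad\frac{\sqrt{1-0.03^2}}\pi>0.318 .$$

Passing to the grid changes each mean by less than $3/N<10^{-4}$. By Hoeffding's inequality, all three quantities are within $10^{-4}$ of their means with the required probability. It remains to note that $0.511-\frac14(0.317-0.25)<0.498$. ∎

**Lemma 7.** *Consider a $(q,\epsilon)$-operator whose values at $t$ lie in $[0,1]$. Let $l$ be a fixed loss, and let $m$ be a random loss with $\Pr[m(A)\ne l(A)]\le\eta$ for every $A$. Then $\mathbb E|F_m(t)-F_l(t)|\le2\epsilon+3q\eta$.*

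*Proof.* Run the algorithm on $l$ and on $m$ with the same random seed. The queries of the first run are independent of $m$, so the runs differ with probability at most $q\eta$. If $|F_m(t)-F_l(t)|>2\epsilon$, they differ for at least a third of the seeds. This event therefore has probability at most $3q\eta$. ∎

**Lemma 8.** *There is an absolute constant $c_0>0$ with the following property. Consider a $(q,\epsilon)$-operator for which every $F_l$ is convex, non-increasing and $[0,1]$-valued on $\mathbb R_+^p$. If $32000\le N\le c_0M$, then for every $\lambda>0$, and for $a$ as in Lemma 6(b),*

$$\mathbb E\,F_{l_0}(t_0(a))\le\mathbb E\,F_{l_{T,a}}(t_T(a))+10^{-3}.\tag{8}$$

*Proof.* Let $v_j=\mathbb E\,F_{l_{j,a}}(t_j(a))$. Fix $j<T$, draw $\alpha$ uniformly, and put $m=m_{j,\alpha}$. By Lemma 6(a), monotonicity and convexity,

$$F_m(t_j(a^0))\le\tfrac12F_m(t_{j+1}(a^1))+\tfrac12F_m(t_{j+1}(a^{-1})).\tag{9}$$

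Each $a^k$ has the same law as $a$. Conditionally on $a^k$ alone, the numbers $\sin(\alpha_i+k\delta)$ are independent and symmetric. By Hoeffding's inequality and Lemma 5, every $A$ satisfies

$$\Pr\big[m(A)\ne l_{j+|k|,a^k}(A)\mid a^k\big]\le\eta:=2e^{-p/(32N^2)}.$$

Apply Lemma 7 to each term of (9), conditioning on the corresponding $a^k$. This gives $v_j\le v_{j+1}+4\epsilon+6q\eta$. The total error over $T$ steps is $16N\epsilon+48Nq\,e^{-p/(32N^2)}$, which is at most $10^{-3}$ if $c_0$ is small. ∎

We also take $c_0$ so small that $c_0M\ge32000$ makes $p$ large enough for Lemma 6(b).

*Proof of Theorem 3.* Let $N=\lfloor c_0M\rfloor$ and $H=H(F_{l_0})$. If $N<32000$, the claim follows from $H\ge l_0(V)\ge0.003$. Otherwise take $\lambda=e^{-R/50}$. Inserting (2), (3) and Lemma 6(b) into (8) gives

$$\chi(0.502)-10^{-4}-e^{-R/100}H\le\chi(0.498)+10^{-4}+10^{-3}.$$

Hence $H\ge10^{-3}e^{R/100}$. ∎

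**Theorem 4.** *There is an absolute constant $C$ such that (1) holds whenever $p\ge C$, $\epsilon\le p^{-1/2}$ and $(p/\epsilon)^C\le q\le\exp(p/\log^2p)$.*

*Proof.* In this range $M\ge\sqrt{p/(3\log q)}\ge(\log p)/2$, so Theorem 3 gives the lower bound. Write the query bound of Theorem 2 as $e^{C_1p/\sigma^2}(p/\epsilon)^{C_1}$ with $C_1\ge1$, and take $\sigma=\sqrt{2C_1p/\log q}$. For large $C$, this value lies in $[\log p,3\sqrt p]$ and the query bound is at most $q$. Theorem 1 gives the upper bound. ∎

### 4.2 The role of the hypotheses

For operators that are evaluated exactly, as in [19, 20], monotonicity is not needed.

**Proposition 2.** *Suppose that every $F_l$, $l\in\mathcal I$, is a tight surrogate, and that a deterministic algorithm evaluates $F_l$ exactly on $[0,1]^p$ with $q$ queries. Then $H(F_{l_0})\ge c\exp\big(c\sqrt{p/\log(2pq)}\big)$ for an absolute $c>0$.*

*Proof.* For $t\ge0$, let $\tilde F_l(t)=\min\{F_l(t'):0\le t'\le\min(t,1)\}$. This function is convex and non-increasing, and it satisfies (3). Applying (2) at the minimizer gives $l(\{t\le s\})\le\tilde F_l(t)+sH(F_l)$.

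A continuous convex function with values in $[0,1]$ on a box can be minimized to accuracy $1/p$ with $\operatorname{poly}(p)$ exact evaluations [11, 13]. So $\tilde F$ is a $(q\operatorname{poly}(p),1/p)$-operator, and the proof of Theorem 3 applies to it. ∎

One might also hope to escape by rescaling the margins separately for each loss, or by weakening tightness. The next theorem allows both. Slack rescaling satisfies its inequalities with $\kappa=8p$.

**Theorem 5.** *Consider a $(q,\epsilon)$-operator, defined only on binary losses, that returns non-negative, convex, non-increasing functions on $\mathbb R_+^p$. Let $\kappa\ge1$, and suppose that each $l$ has a scale $\lambda_l>0$ such that*

$$F_l(t)\le\tfrac14\ \text{ if }\ l(\{t<\lambda_l\})=0,\qquad F_l(t)\ge\tfrac34\ \text{ if }\ l(\{t\le\lambda_l/\kappa\})=1 .$$

*Then $\kappa\ge c\,e^{cM}$ for an absolute $c>0$.*

*Proof.* We may assume $\epsilon\ge1/p$. Replace $F_l$ by

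$$\tilde F_l(t)=\inf_{0<\mu\le1}\big[\mu F_l(t/\mu)+1-\mu\big].$$

This function is convex and non-increasing, and it lies between $0$ and $\min(F_l,1)$. It satisfies the hypotheses with $4\kappa$ in place of $\kappa$, as one sees by treating $\mu\ge1/4$ and $\mu<1/4$ separately. Rounding $\mu$ down to a multiple of $\epsilon$ raises the bracket by at most $\epsilon$, if we assign the value $1$ to $\mu=0$. Taking medians of repeated runs, $\tilde F$ is thus a $(q\operatorname{poly}(p),2\epsilon)$-operator. Both $\kappa$ and $M$ change by constant factors, so we may assume $F_l\le1$.

Let $\chi$ be the indicator of $s>1/2$, so that all losses in Section 4.1 are binary. Let $N=\lfloor c_0M\rfloor$, which we may assume is at least $32000$. Write $\lambda_0$ for the scale of $l_0$, put $l=l_{T,a}$, and take $\lambda=\lambda_0e^{-R/100}/\kappa$.

By Lemmas 6(b) and 8, $\mathbb E\,F_l(t_T(a))\ge0.748$. So $F_l(t_T(a))>1/4$ with probability at least $0.66$. By Lemma 6(b) again, with probability at least $0.65$,

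$$\lambda_l>\lambda e^{R/50}=\lambda_0e^{R/100}/\kappa .$$

On the other hand, $\Pr[l(A)\ne l_0(A)]\le\Pr[a(A)>p/4]\le e^{-p/32}$ for every $A$. Since $F_{l_0}(\lambda_0\mathbf 1)\le1/4$, Lemma 7 gives $\mathbb E\,F_l(\lambda_0\mathbf 1)\le0.251$. So $F_l(\lambda_0\mathbf 1)<3/4$ with probability at least $0.66$. As $l(V)=1$, this implies $\lambda_l<\kappa\lambda_0$. Some $a$ satisfies both inequalities, and hence $\kappa^2>e^{R/100}$. ∎

Finally, the term $1/\epsilon$ in $M$ is necessary, up to a factor $\log p$.

**Proposition 3.** *For $p\ge2$, $H^*(p,p,\epsilon)\le1+p^{1+1/\epsilon}$.*

*Proof.* Let $Q=p^{1/\epsilon}$ and $\psi(s)=\min\big(1,\log(1+Qs)/\log(1+Q)\big)$. For non-zero binary $l$ and $t\ge0$, put $F(t)=1-\psi\big(\min_{l(A)=1}t(A)\big)$. For the zero loss put $F=0$. This function is convex, non-increasing and $Q$-Lipschitz in each coordinate. Extend it to $\mathbb R^p$ by

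$$F(t_+)+Q\|t_-\|_1=\min_{t'\ge0}\big[F(t')+Q\|(t'-t)_+\|_1\big].$$

The result is a monotone tight surrogate of height at most $1+pQ$.

The minimum inside $\psi$ lies between $\beta(t)$ and $p\beta(t)$, so $1-\psi(\beta(t))$ is within $\epsilon$ of $F(t)$. For general $l$, integrate over level sets. The $p$ queries along the sorted order of $t$ determine $\beta(t)$ for all levels at once. ∎

## 5 A polynomial-time loss

Theorem 3 concerns operators with oracle access. It leaves open whether each efficiently computable loss has a good surrogate designed specifically for it. We exclude this under cryptographic assumptions, with security against polynomial-size circuits throughout.

We assume one-way permutations and a perfectly correct indistinguishability obfuscator (see [10]). The latter is an efficient randomized transformation of circuits that preserves their function, and whose outputs on equivalent circuits of equal size are indistinguishable. We use three known results.

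1. There are an efficiently computable permutation $\mathsf f$ of $\{0,1\}^N$ and bit $\mathsf b$ such that, for uniform $s$, the tags $\tau^+(s)=(\mathsf f(s),\mathsf b(s))$ and $\tau^-(s)=(\mathsf f(s),1-\mathsf b(s))$ are indistinguishable [7].
2. Every NP language has perfectly sound non-interactive proofs, such that proofs made from different witnesses of the same statement are indistinguishable [2].
3. There is a polynomial-time code $E:\{0,1\}^N\to\{-1,1\}^p$, with $N\le p\le\operatorname{poly}(N)$, such that for any $w\in\{-1,1\}^p$ all $s$ with $\langle E(s),w\rangle\ge p/(4N)$ can be listed in deterministic polynomial time [8, 15].

The third result extends to $w\in[-1,1]^p$, because $w$ is a convex combination of the at most $p+1$ sign vectors obtained by thresholding it.

**Theorem 6.** *Under these assumptions, there are $c>0$ and a polynomial-time computable family of binary increasing losses $l^*_d$ on $d$ labels with the following property. Let $F_d$ be monotone tight surrogates of $l_d^*$ that can be evaluated to accuracy $\epsilon$ in time polynomial in $d$, $1/\epsilon$ and the input length, with randomness and polynomial advice allowed. Then $H(F_d)\ge\exp(d^c)$ for all large $d$.*

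*Proof.* We use Section 4.1, with $p$ the length of the code and $\chi$ the indicator of $s>1/2$.

*Programs.* Let $0\le j\le T$, $k\in\{-1,0,1\}$, $\omega\in\Omega$ and $\tau\in\{0,1\}^{N+1}$. On input $A$, the program $P[j,k,\omega,\tau]$ lists all $s$ with

$$\Big|\sum_{i\in A}E(s)_i\sin\omega_i\Big|>\gamma p .$$

If one of them has $\tau^+(s)=\tau$, it outputs $m_{j,\alpha}(A)$, where $\alpha_i=E(s)_i\omega_i-k\delta$. Otherwise it outputs $l_{j+|k|,\cos\omega}(A)$. All comparisons involve real numbers in a cyclotomic field of degree $O(N)$, so they can be made exactly in polynomial time. We pad the programs to circuits of a common size.

Every tag equals exactly one of $\tau^+(s)$ and $\tau^-(s)$, for a unique $s$. In the first case the sum above is $p\operatorname{Im}z_k(A)$, so by Lemma 5 the program computes $m_{j,\alpha}$ on all inputs. We then give it the *name* $(+,j,\alpha)$. In the second case it computes $l_{j+|k|,\cos\omega}$, and we give it the name $(-,j+|k|,\omega)$.

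Call two programs *linked* if they have the same tag and the same name. Linked programs compute the same loss in $\mathcal I$. A link can be verified from $s$, and it needs no witness when the programs are identical.

*Descriptions.* A *description* $D$ consists of three circuits and an accepted proof that two of them are obfuscations of linked programs. By soundness, the majority of the three circuits is a binary loss $l_D\in\mathcal I$. Let $\mathcal D(P)$ be the distribution obtained by obfuscating $P$ three times independently and proving the statement from circuits 1 and 2. It can be sampled from $P$ alone.

If $P$ and $P'$ are linked, then $\mathcal D(P)$ and $\mathcal D(P')$ are indistinguishable, even given $P$ and $P'$. To see this, change circuit 3 to an obfuscation of $P'$ and move the witness to circuits $\{1,3\}$. Then change circuit 2 and move the witness to $\{2,3\}$. Finally change circuit 1 and move the witness to $\{1,2\}$. Each circuit is changed while its coins are absent from the witness. Every step therefore follows from the security of the obfuscator or from the second result above.

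*The loss.* Pad descriptions to $n=\operatorname{poly}(N)$ bits, and add a set $V'$ of $n$ pairs of labels. Encode $D$ as a set $A_D\subseteq V'$ containing one label from each pair. For $A\subseteq V$ and $A'\subseteq V'$, define

$$l^*(A\cup A')=\begin{cases}1&\text{if }|A'|>n,\\ l_D(A)&\text{if }A'=A_D\text{ for a description }D,\\ 0&\text{otherwise.}\end{cases}$$

Distinct sets of size $n$ are incomparable, so $l^*$ is increasing. It is computable in polynomial time. To define $l_d^*$, take the largest $N$ with $p+2n\le d$ and add labels that do not affect the loss. Then $N\ge d^{\Omega(1)}$.

In $F_d$, fix the margins on $A_D$ to $0$ and all other margins outside $V$ to $1$. This gives a monotone tight surrogate $F_D$ of $l_D$, of height at most $H(F_d)$.

*The chain.* Take $\lambda=e^{-R/50}$. Round the entries of the vectors $t_j(a)$ to rationals of $O(N)$ bits with relative error $o(1)$, downwards for $j=0$ and upwards otherwise. This preserves Lemma 6(b). It also preserves (9), since the factor $e^{-R^2\delta^2/4}$ in Lemma 6(a) is a constant smaller than one.

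For $t\ge0$, the value $F_D(t)$ lies in $[0,1]$ and can be approximated efficiently. Replacing the law of $(D,t)$ by an indistinguishable one therefore changes $\mathbb E F_D(t)$ by at most $N^{-2}$, for large $N$.

Draw $\omega$ and $s$ independently and uniformly, and write $\tau^\pm=\tau^\pm(s)$. Let

$$v_j=\mathbb E\,F_D(t_j(\cos\omega)),\qquad D\sim\mathcal D(P[j,0,\omega,\tau^-]).$$

Put $\alpha_i=E(s)_i\omega_i$ and $\omega^k=\omega+k\delta E(s)$. Each $\omega^k$ is uniform and independent of $s$, and $\cos\omega^k=a^k$.

Starting from $v_j$, replace $\tau^-$ by $\tau^+$ and apply (9) to $F_D$. In each of the two resulting terms, indexed by $k=\pm1$, make the replacements

$$P[j,0,\omega,\tau^+]\ \to\ P[j,k,\omega^k,\tau^+]\ \to\ P[j,k,\omega^k,\tau^-]\ \to\ P[j+1,0,\omega^k,\tau^-].$$

The first and third are between linked programs. The second is indistinguishable because $\omega^k$, and hence the point $t_{j+1}(a^k)$, is independent of $s$. Thus $v_j\le v_{j+1}+4N^{-2}$, and so $v_0\le v_T+16/N\le v_T+10^{-3}$.

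At $j=0$ we have $l_D=l_0$, and at $j=T$ we have $l_D=l_{T,\cos\omega}$. The computation in the proof of Theorem 3 now gives $H(F_d)\ge10^{-3}e^{R/100}$. ∎

## 6 Discussion and Conclusions

A loss has a tight convex surrogate exactly when it is increasing, and one operator serves all such losses in randomized polynomial time. The cost of this generality is steepness. With polynomially many queries and accuracy $1/p$, the optimal height is $\exp(\Theta(\sqrt{p/\log p}))$. If queries and height are charged equally, Theorems 3 and 4 show that the best value of their maximum is $\exp(\Theta(p^{1/3}))$.

In particular, the properties sought in [20] cannot all hold for a surrogate that bounds the loss. By Proposition 2, no operator using polynomially many queries can be tight on every increasing loss and also reduce to the Lovász hinge on submodular ones. This does not prevent a good surrogate for the Sørensen-Dice loss, but such a surrogate must use its structure. Theorem 6 shows, conditionally, that polynomial-time computability alone is not enough structure.

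The results are asymptotic, and the constants in the lower bounds are far too small to matter at practical values of $p$. We make no claim of statistical calibration for $\mathbf B_\sigma$. Three questions are not settled here. For running time, as opposed to queries, a factor $\sqrt{\log p}$ separates the exponents of our bounds. Our construction is evaluated approximately and with randomness, and the optimal height for exact deterministic evaluation may be larger. Finally, the loss of Theorem 6 is artificial, and it would be valuable to find a natural loss with the same property.
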